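\documentclass[12pt]{amsart}

\usepackage[text={440pt,575pt},headheight=9pt,centering]{geometry}
\usepackage{amssymb}
\usepackage{microtype}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{question}[thm]{Question}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand\RR{\mathbb{R}}
\newcommand\EE{\mathbb{E}}
\newcommand\PP{\mathbb{P}}
\newcommand\ind{\mathbf{1}}
\newcommand\eps{\varepsilon}
\newcommand\near{\mathrm{near}}
\newcommand\far{\mathrm{far}}

\begin{document}

\title[The redundancy threshold of the corner design]{The redundancy threshold of the corner design in Poisson regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
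In Poisson regression with binary rules and interactions of order $d$, local $D$-optimality of the corner design is decided by one inequality for each set of more than $d$ rules. Kahle, Oelbermann, and Schwabe conjectured that for negative parameters only sets up to some size $c(d)$ are needed. After correcting an index range in their inequalities, we prove that this threshold exists and construct parameters which show that it is much larger than $d+1$ for large $d$. The upper and lower bounds match and give
\[
c(d)=d+\sqrt{\tfrac{\log 2}{2}\,d}-\tfrac14(\log d)^2+O(\log d).
\]
They determine $c(d)$ exactly, by an explicit formula, for all $d$ outside a set of density zero. We also prove that $c(d)=d+1$ for $d\le 4$.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Whether a design for a generalized linear model is optimal depends on the parameters, and the equivalence theorem expresses this dependence through one inequality per experimental setting. With $k$ binary factors there are $2^k$ settings, so it matters which of the inequalities are really needed. Kahle, Oelbermann, and Schwabe \cite{KOS} raised this problem for the Rasch Poisson counts model with interactions of order $d$. They studied the \emph{corner design}, which uses the settings with at most $d$ active rules. They conjectured that, if all parameters are negative, only settings with at most $c(d)$ active rules have to be checked, where $c(d)$ does not depend on $k$. Gra\ss hoff, Holling, and Schwabe \cite{GHS} proved that $c(1)=2$, and the best conceivable extension of their theorem would be $c(d)=d+1$.

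We determine how far the system of inequalities can be shortened. Throughout, we work with the conditions that the equivalence theorem yields. For $d\ge2$ they differ in one index range from those printed in \cite{KOS}, see Remark~\ref{r:printed}. Our main result is Theorem~\ref{t:main}. For large $d$, and any set of rules whose size lies between $d+1$ and an explicit threshold of about $d+0.589\sqrt d$, it provides negative parameters at which the inequality of this set is the only one to fail. It also shows that all inequalities beyond the threshold can be dropped. The two statements leave a gap that tends to zero, so they usually determine the integer $c(d)$. In Section~\ref{s:small} we interpret intensities through a random set and show that the best conceivable answer does hold for $d\le4$. Example~\ref{e:38} shows that it fails for $d=38$.

\subsection*{Notation}
A setting of the rules is identified with the subset of $[k]=\{1,\dots,k\}$ on which it is active. The symbol $\subset$ allows equality. Logarithms without a base are natural, and $\ell=\log 2$.

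\section{The model and its corner design}

Fix the number $k$ of rules and the interaction order $d\ge1$. The model has a parameter $\beta_A$ for each $A\subset[k]$ with $|A|\le d$, and $p$ denotes the number of these sets. We write $\mu_A=e^{\beta_A}$. The regression vector of a setting $B\subset[k]$ is $f(B)=(\ind_{A\subset B})_{|A|\le d}\in\RR^p$. The response at $B$ is Poisson distributed with intensity
\[
\lambda(B)=\exp(f(B)^T\beta)=\prod_{A\subset B,\ |A|\le d}\mu_A .
\]
The parameter $\beta_\emptyset$ cancels from all optimality conditions, and we set it to zero. We call $\beta$ \emph{negative} if $\beta_A<0$ for all $A\neq\emptyset$, and \emph{non-positive} if $\beta_A\le0$ for all $A$. Negative parameters describe rules that make a task harder and that reinforce each other.

\subsection{Optimality conditions}
A design is a probability vector $w=(w_B)_{B\subset[k]}$. It is \emph{$D$-optimal} at $\beta$ if it maximizes the determinant of
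\[
M(w,\beta)=\sum_B w_B\lambda(B)f(B)f(B)^T.
\]
By the Kiefer--Wolfowitz theorem \cite{KW}, a design with invertible $M(w,\beta)$ is $D$-optimal if and only if $\lambda(C)f(C)^TM(w,\beta)^{-1}f(C)\le p$ for all $C\subset[k]$.

\begin{defn}
The \emph{corner design} $w^*_{k,d}$ puts weight $1/p$ on each $B$ with $|B|\le d$. For $C\subset[k]$ with $|C|>d$ let
\begin{equation}\label{eq:G}
G(C)=\sum_{\substack{B\subset C\\|B|\le d}}\binom{|C|-|B|-1}{d-|B|}^2\frac{\lambda(C)}{\lambda(B)} .
\end{equation}
\end{defn}

If $|C|=d+1+s$ and $|C\setminus B|=j$, then the binomial coefficient in \eqref{eq:G} equals $\binom{j-1}{s}$. The following criterion is \cite[Theorem~3.3]{KOS}, up to the correction explained below.

\begin{prop}\label{p:KW}
The corner design is $D$-optimal if and only if $G(C)\le1$ for all $C\subset[k]$ with $|C|>d$.
\end{prop}

\begin{proof}
Let $F$ be the invertible matrix with rows $f(B)^T$, $|B|\le d$, and let $\Lambda$ be diagonal with entries $\lambda(B)$. Then $M=M(w^*_{k,d},\beta)=F^T\Lambda F/p$, so
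\[
\frac1p\,\lambda(C)f(C)^TM^{-1}f(C)=\sum_{|B|\le d}\bigl(F^{-T}f(C)\bigr)_B^2\,\frac{\lambda(C)}{\lambda(B)} .
\]
For $|C|\le d$ this equals one. Let $|C|>d$. By M\"obius inversion, as in \cite[Lemma~3.11]{KOS}, the entry $(F^{-T}f(C))_B$ vanishes unless $B\subset C$, in which case it is
\[
\sum_{i=0}^{d-|B|}(-1)^i\binom{|C|-|B|}{i}=(-1)^{d-|B|}\binom{|C|-|B|-1}{d-|B|}.\qedhere
\]
\end{proof}

\begin{remark}\label{r:printed}
The quotient $\lambda(C)/\lambda(B)$ is the product of the $\mu_A$ with $A\subset C$ and $A\not\subset B$. In \cite[Theorem~3.3]{KOS} the last condition is printed as $A\ne B$, which amounts to giving $\Lambda$ the entries $\mu_B$. For $d=1$ there is no difference, but for $d\ge2$ there is. For instance, the point $\mu_{\{i\}}=5/9$, $\mu_{\{i,j\}}=4/5$ is used in \cite[Example~3.4]{KOS} to separate the inequalities for three and for four rules when $d=2$. At this point $G(C)>1$ already for $|C|=3$, because the terms with $|B|=2$ add up to $16/15$. We read the conjecture of \cite{KOS} as a statement about the optimality conditions \eqref{eq:G}, and make no claim about the printed polynomials.
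\end{remark}

\section{Irredundant inequalities for negative parameters}

The number $G(C)$ only involves the parameters $\beta_A$ with $A\subset C$. If some inequality fails, then there is an inclusion-minimal one that fails. This suggests the following terminology.

\begin{defn}
A set $C$ with $|C|>d$ is \emph{critical} at $\beta$ if $G(C)>1$ and $G(C')\le1$ for all $C'\subsetneq C$ with $|C'|>d$. The \emph{redundancy threshold} $c(d)$ is the supremum of the sizes of critical sets, over all $k$ and all negative $\beta$.
\end{defn}

Thus $c(d)$ is the least $c$ such that, for all $k$ and all negative $\beta$, the inequalities with $|C|\le c$ imply the others. Parameters close to zero show that $c(d)\ge d+1$. Conjecture~3.5 of \cite{KOS} predicts that $c(d)$ is finite and that $c(2)=5$.

Let $Q$ be the function on $[0,\infty)$ that equals $a(a-1)$ at each integer $a$ and is linear between consecutive integers. Put
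\begin{equation}\label{eq:Phi}
s_0=\sqrt{\frac{\ell d}{2}},\qquad \rho=\log_2\frac d\ell,\qquad
\Phi(d)=d+1+s_0+\ell-\frac{\ell^2}{4}\,Q(\rho).
\end{equation}
We state the results and discuss them first. The proofs begin in Section~\ref{s:lower}.

\begin{thm}\label{t:main}
The following hold for all sufficiently large $d$ and all $k$.
\begin{enumerate}
\item Let $C\subset[k]$ with $d<|C|\le\Phi(d)-d^{-1/7}$. On a non-empty open set of negative parameters, $G(C)>1$ while $G(C')<1$ for every other $C'\subset[k]$ with $|C'|>d$.
\item If $\beta$ is non-positive and $G(C)\le 1$ whenever $d<|C|\le\Phi(d)+d^{-1/7}$, then the corner design is $D$-optimal at $\beta$.
\end{enumerate}
\end{thm}

\begin{cor}
As $d\to\infty$,
\[
c(d)=\Phi(d)+O(1)=d+\sqrt{\ell d/2}-\tfrac14(\log d)^2+O(\log d).
\]
Moreover, $c(d)=\lfloor\Phi(d)\rfloor$ for all but $O(N^{6/7})$ of the integers $d\le N$.
\end{cor}

\begin{proof}
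For large $d$, Theorem~\ref{t:main} gives $\lfloor\Phi(d)-d^{-1/7}\rfloor\le c(d)\le\lfloor\Phi(d)+d^{-1/7}\rfloor$. For large $N$, the function $\Phi(d)-d$ of the real variable $d\in[N,2N]$ is continuous and piecewise smooth, with slope between two positive multiples of $N^{-1/2}$. It comes within $N^{-1/7}$ of $O(N^{1/2})$ integers, each time on an interval of length $O(N^{1/2-1/7})$. Now sum over dyadic ranges.
\end{proof}

There is also a bound that is valid for every interaction order. By Theorem~\ref{t:main}, the constant in front of its square root cannot be lowered.

\begin{thm}\label{t:all}
For all $d\ge1$ and all non-positive $\beta$, every critical set has fewer than $d+2+\sqrt{\ell(d+1)/2}$ elements. In particular, $c(d)$ is finite.
\end{thm}

The closest earlier result is $c(1)=2$, which is proved in \cite[Theorem~1]{GHS} also for the Poisson-Gamma model. Designs for synergetic interactions between continuous factors are studied in \cite{FGRS}. We know of no published determination of $c(d)$ for any $d\geq2$. On the basis of \cite[Example~3.4]{KOS}, it is stated in \cite{GHS} that the reduction to the smallest sets does not extend to pairwise interactions. With the inequalities \eqref{eq:G} it does: Theorem~\ref{t:small} gives $c(2)=3$. The obstruction appears only at higher orders. To exhibit it, we follow \cite{KOS} in using parameters that are invariant under permutations of the rules.

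\begin{example}\label{e:38}
Let $d=38$ and $k=40$. Put $\beta_A=-1/550000$ if $|A|=7$, and $\beta_A=0$ otherwise. With $u(a)=\binom a7/550000$, the values of $G$ on sets of $39$ and of $40$ rules are
\[
\sum_{a=0}^{38}\binom{39}{a}e^{u(a)-u(39)}\approx0.92,\qquad
\sum_{a=0}^{38}\binom{40}{a}(39-a)^2e^{u(a)-u(40)}\approx1.02 .
\]
So $[40]$ is critical, also at nearby negative parameters, and $c(38)\ge40$. In both sums the terms have two peaks, one at $a=38$ and one near $a=20$. Passing from the first sum to the second shrinks the former peak and enlarges the latter.
\end{example}

The general construction has the same two peaks. Its interactions have order about $\log_2 d$ in the extremal case. They make the intensity fall steeply close to $C$, but hardly affect the many settings in which about half of the rules are active. The sets of size $d+1$ constrain the first peak, and the second one makes the inequality for $C$ fail.

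\begin{remark}
The sign condition on the interactions is needed for any bound. Let $k>d\ge2$, and let $\beta_{\{i\}}=-K(k+d-1)$, $\beta_{\{i,j\}}=2K$, with all other parameters zero. Then $\log\lambda(B)=-K|B|(k+d-|B|)$. Hence $G([k])\ge\binom kd>1$, while $G(C)\to0$ as $K\to\infty$ for $d<|C|<k$.
\end{remark}

Our results leave a finite problem open.

\begin{question}
Which $d\in\{5,\dots,38\}$ is the smallest with $c(d)>d+1$?
\end{question}

\subsection{Proof of Theorem~\ref{t:main}(1)}\label{s:lower}
Let $d$ be large and let $n=|C|=d+1+s\le\Phi(d)-d^{-1/7}$. Until the last step of the proof we assume $s\ge1$. Note that $s\le s_0$. Put
\[
\eta=n^{-2/3},\qquad v=(1+\eta)\frac{s^2}{n(n/2+s)},\qquad L=\log\frac1v ,
\]
so that $\log n\le L\le2\log n$. The construction has one free parameter
\[
m\in[\,n\ell-n^{2/3},\ n\ell+n^{2/3}\,].
\]
Let $\sigma=nL/m$, which lies between $\log_2n-1$ and $3\log_2n$. Let $R$ be the random variable with values in $\{\lfloor\sigma\rfloor,\lfloor\sigma\rfloor+1\}$ and mean $\sigma$. Then $R\le d$ and $\EE[R(R-1)]=Q(\sigma)$. For $A\subset C$ we define
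\begin{equation}\label{eq:beta}
\beta_A=-m\,\PP(R=|A|)\Big/\binom{n}{|A|}.
\end{equation}
These parameters depend continuously on $m$. All estimates below are uniform in $s$, in $m$, and in the index $t$ introduced next.

A subset of $C$ of size $a$ has intensity $e^{-u(a)}$, where $u(a)=m\,\EE\bigl[\binom aR/\binom nR\bigr]$. For $0\le t\le s$, the value of $G$ on the subsets of size $n_t=d+1+t$ is therefore
\[
G_t=\sum_{j=t+1}^{n_t}T_t(j),\qquad T_t(j)=\binom{n_t}{j}\binom{j-1}{t}^2e^{u(n_t-j)-u(n_t)}.
\]
We write $G_t=G_t^\near+G_t^\far$, where the near part consists of the terms with $n_t-j>3n/4$.

The increments of $u$ are
\[
\delta(a)=u(a)-u(a-1)=\frac mn\,\EE\left[R\binom{a-1}{R-1}\Big/\binom{n-1}{R-1}\right]\ge0 .
\]
The quotient of binomial coefficients is the probability that a random $(R-1)$-subset of an $(n-1)$-set avoids $n-a$ given points. It lies between $1-(n-a)(R-1)/(n-1)$ and $(a/n)^{R-1}$. Similarly $\binom aR/\binom nR\le(a/n)^R$. Thus
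\begin{equation}\label{eq:delta}
L-\gamma(n-a)\le\delta(a)\le L\,(a/n)^{\sigma-2},\qquad u(a)\le m\,(a/n)^{\sigma-1},
\end{equation}
where
\[
\gamma=\frac{m\,Q(\sigma)}{n(n-1)}=O\Bigl(\frac{\log^2n}{n}\Bigr).
\]
The precise form of $\Phi$ enters through the first lemma.

\begin{lemma}\label{l:x}
The number $x=(d+1)ve^{\gamma s}$ satisfies $x\le\ell-\eta$.
\end{lemma}

\begin{proof}
Since $\ell=2s_0^2/d$,
\begin{equation}\label{eq:logx}
\log\frac x\ell=2\log\frac s{s_0}+\log\frac{d(d+1)}{n(n+2s)}+\gamma s+\log(1+\eta)
=2\log\frac s{s_0}-\frac{4s}{d}+\gamma s+O(\eta).
\end{equation}
Write $s=s_0+\tau$. If $\tau\le-\log^3d$, then the right hand side is at most $-d^{-1/2}$, because $\gamma s=O(d^{-1/2}\log^2d)$. Otherwise $|\tau|\le\log^3d$. Then $L=\ell\rho+O(d^{-1/3})$ and $\sigma=\rho+O(d^{-1/3}\log d)$, so that $\gamma s=\ell Q(\rho)s_0/d+O(\eta)$. Using $s_0/d=\ell/(2s_0)$, we obtain from \eqref{eq:logx}
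\[
\log\frac x\ell=\frac2{s_0}\Bigl(\tau-\ell+\frac{\ell^2}4Q(\rho)\Bigr)+O(\eta)=\frac{2\,(n-\Phi(d))}{s_0}+O(\eta)\le-d^{-9/14}.
\]
In both cases the claim follows, as $9/14<2/3$.
\end{proof}

\begin{lemma}\label{l:near}
Let $y=\min\{1.41,\,7s^2/n\}$. Then
\[
G_0^\near\le e^x-1+O\Bigl(\frac{\log^3n}{n}\Bigr),\qquad
G_t^\near\le\frac{y^{t+1}}{(t+1)!}+O\Bigl(\frac1n\Bigr)\quad(0\le t\le s).
\]
\end{lemma}

\begin{proof}
All near terms have $j<n/4$. First let $j=\alpha n$ with $\log^{-2}n\le\alpha\le1/4$. By \eqref{eq:delta} and $u(n)=m$, we have $u(n_t)\ge m-sL$ and $u(n_t-j)\le me^{-(\sigma-1)\alpha}$. Also $\binom{j-1}t^2\le n^{2s}$ and $\binom{n_t}j\le e^{nH(\alpha)}$, where $H(\alpha)=-\alpha\log\alpha-(1-\alpha)\log(1-\alpha)$. Hence
\[
\log T_t(j)\le n\Bigl[H(\alpha)-\ell\bigl(1-e^{-(\sigma-1)\alpha}\bigr)\Bigr]+O(n^{2/3}).
\]
For $\alpha\ge\sigma^{-1/2}$ the bracket is at most $H(1/4)-\ell+o(1)<-0.1$. For smaller $\alpha$, concavity gives $1-e^{-(\sigma-1)\alpha}\ge\alpha\sqrt\sigma/2$, whereas $H(\alpha)=O(\alpha\log\log n)$. In either case the bracket is at most $-\alpha/4$, so these terms contribute $O(1/n)$ in total.

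For the remaining terms we use the lower bound on $\delta$ in \eqref{eq:delta}. It gives
\begin{equation}\label{eq:poisson}
T_t(j)\le\binom{j-1}{t}^2\frac{\bigl(n_tve^{\gamma(s+j)}\bigr)^j}{j!}.
\end{equation}
For $j\le n/\log^2n$ this is at most $K^j/j!$ with an absolute constant $K$. So the terms with $\log n<j\le n/\log^2n$ also contribute $O(1/n)$.

For $j\le\log n$, the base of the $j$-th power in \eqref{eq:poisson} is at most $x_t=n_tve^{\gamma(s+\log n)}$. If $t=0$, these terms sum to at most $e^{x_0}-1$, and $x_0=x+O(n^{-1}\log^3n)$. This proves the first bound. For the second, write $j=t+1+i$. Then $\binom{j-1}t\le(t+1)^i$ and $\binom{j-1}t\le\binom j{t+1}$. The terms thus sum to at most
\[
\sum_{i\ge0}\frac{x_t^{t+1+i}(t+1)^i}{(t+1)!\,i!}=\frac{(x_te^{x_t})^{t+1}}{(t+1)!}.
\]
Finally, $x_t=(2+o(1))s^2/n\le\min\{0.7,\,3s^2/n\}$, and so $x_te^{x_t}\le y$.
\end{proof}

\begin{lemma}\label{l:far}
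For $1\le t\le s$,
\[
G_{t-1}^\far\le\min\Bigl\{1-\frac\eta2,\ \frac{2t^2}{s^2}\Bigr\}\,G_t^\far .
\]
Moreover, $G_s^\far>1$ if $m=n\ell-n^{2/3}$, and $G_s^\far=o(1)$ if $m=n\ell+n^{2/3}$.
\end{lemma}

\begin{proof}
Far terms have $j\ge n/5$. Since $t^2=O(n)$, we have $(j+1)(j-t)^2/j^2=j-2t+O(1)$ in this range. Consecutive far terms therefore satisfy
\begin{equation}\label{eq:rec}
\bigl(j-2t+O(1)\bigr)\,T_t(j+1)=(n_t-j)\,e^{-\delta(n_t-j)}\,T_t(j).
\end{equation}
Here $\delta(n_t-j)=O(n^{-0.41})$, by \eqref{eq:delta} and $\log_2(4/3)>0.41$. Put $j_t=n_t/2+t$. By \eqref{eq:rec}, the ratio $T_t(j+1)/T_t(j)$ is at most $1-n^{-0.4}$ for $j\ge j_t+n^{0.6}/2$, and at least $1+n^{-0.4}/2$ for $j\le j_t-n^{0.6}/2$. Hence each far term outside the window $|j-j_t|\le n^{0.6}$, or at one of its two ends, is at most $e^{-n^{0.1}}G_t^\far$. Inside the window, \eqref{eq:delta} gives
\begin{equation}\label{eq:window}
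\delta(n_t-j)=O(n^{-1}\log n),\qquad u(n_t-j)=O(1).
\end{equation}

Let $J$ be a random index with probabilities proportional to the far terms $T_t(j)$. Summing \eqref{eq:rec} over the window yields $\EE J-2t=n_t-\EE J+O(\log n)$, that is, $\EE J=j_t+O(\log n)$. In the window,
\[
\frac{j}{(j-1)^2}=\frac1{j_t}-\frac{j-j_t}{j_t^2}+O(n^{-1.8}),
\]
and therefore $\EE[J/(J-1)^2]=(1+O(n^{-0.8}))/j_t$. The term $T_{t-1}(j-1)$ is far exactly when $T_t(j)$ is, and
\[
\frac{T_{t-1}(j-1)}{T_t(j)}=\frac{j}{n_t}\cdot\frac{t^2}{(j-1)^2}\cdot e^{\delta(n_t)},\qquad e^{\delta(n_t)}\le\frac1v .
\]
Consequently
\[
\frac{G_{t-1}^\far}{G_t^\far}\le\frac{1+O(n^{-0.8})}{v}\cdot\frac{t^2}{n_t(n_t/2+t)} .
\]
The last fraction increases with $t$ and equals $v/(1+\eta)$ at $t=s$. It is also $(1+o(1))vt^2/s^2$. This proves the first claim.

If $m=n\ell-n^{2/3}$, then $T_s(\lceil n/2\rceil)\ge2^ne^{-m}/(n+1)>1$. If $m=n\ell+n^{2/3}$, then \eqref{eq:window} gives $G_s^\far=O(2^nn^{2s}e^{-m})=o(1)$.
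\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}(1)]
For $t\ge1$, Lemma~\ref{l:near} gives $G_t^\near\le1.41^2/2+o(1)<0.995$. By Lemma~\ref{l:far}, we thus have $G_s>1$ at the smallest admissible $m$ and $G_s<1$ at the largest. Let $m^*$ be the supremum of the $m$ with $G_s>1$. At $m^*$ we have $G_s=1$, so $G_s^\far\le 1$, and repeated use of Lemma~\ref{l:far} gives
\[
G_t^\far\le\min\Bigl\{1-\frac\eta2,\ \frac{2(t+1)^2}{s^2}\Bigr\}\qquad(0\le t<s).
\]
We check with Lemma~\ref{l:near} that $G_t<1$ at $m^*$ for all $t<s$.
\begin{itemize}
\item If $s\le20(t+1)$, then $y^{t+1}\le2800(t+1)^2\,1.41^t/n$. Hence $G_t^\near=O(1/n)$ and $G_t\le1-\eta/2+O(1/n)<1$.
\item If $s>20(t+1)$ and $t\ge1$, then $G_t<0.995+0.005$.
\item If $t=0$ and $20<s\le n^{0.4}$, then $G_0\le o(1)+0.005$.
\item If $t=0$ and $s>n^{0.4}$, then Lemma~\ref{l:x} gives $G_0\le2e^{-\eta}-1+O(n^{-0.8})<1$.
\end{itemize}
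For a suitable $m$ close to $m^*$, the non-positive parameters \eqref{eq:beta} therefore satisfy $G(C)>1$ and $G(C')<1$ for all $C'\subsetneq C$ with $|C'|>d$. In the remaining case $s=0$, the same is achieved by $\beta_A=0$ for $A\subset C$.

Now put $\beta_A=-K$ for all $A\not\subset C$. Let $C'\not\subset C$ and $B\subsetneq C'$. Choose $i\in C'\setminus C$ and $i'\in C'\setminus B$, possibly equal. The factor $\mu_{\{i,i'\}}=e^{-K}$ occurs in $\lambda(C')/\lambda(B)$, and no factor exceeds one. So $G(C')<1$ for large $K$. All inequalities obtained are strict. They persist in a neighborhood of this non-positive $\beta$, and the neighborhood contains an open set of negative parameters.
\end{proof}

\subsection{Proof of Theorem~\ref{t:all}}\label{s:all}
We now consider arbitrary non-positive parameters, with no symmetry. Let $C$ be critical, of size $n=d+1+s$ with $s\ge1$. Write $b_A=-\beta_A$. Sums over $A$ run over the non-empty subsets of $C$ with at most $d$ elements. For $X\subset C$ and $i\in C\setminus X$ put
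\[
V(X)=\frac{\lambda(C)}{\lambda(C\setminus X)}=\exp\Bigl(-\sum_{A\cap X\ne\emptyset}b_A\Bigr),\qquad
v_i(X)=\frac{V(X\cup\{i\})}{V(X)},
\]
and let $v_i=v_i(\emptyset)$. Then $-\log v_i(X)$ is the sum of the $b_A$ with $i\in A$ and $A\cap X=\emptyset$. Since $b_A\ge0$,
\begin{equation}\label{eq:super}
v_i\le v_i(X)\le1,\qquad V(X\cup Z)\ge V(X)\prod_{i\in Z\setminus X}v_i(X).
\end{equation}
For $|X|=s-t$ with $0\le t\le s$, formula \eqref{eq:G} reads
\begin{equation}\label{eq:GV}
G(C\setminus X)=\sum_{\emptyset\ne Z\subset C\setminus X}\binom{|Z|-1}{t}^2\,\frac{V(X\cup Z)}{V(X)}.
\end{equation}
We normalize the terms of $G(C)$ to a probability distribution. Let $Y$ be the random subset of $C$ with
\[
\PP(Y=Z)=\binom{|Z|-1}{s}^2\frac{V(Z)}{G(C)}\qquad(|Z|>s),
\]
and from now on let $J=|Y|$. The first lemma bounds the $v_i$ from above, using the subsets of size $d+1$.

\begin{lemma}\label{l:above}
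For every $X\subset C$ with $|X|=s$ we have $\prod_{i\in C\setminus X}(1+v_i(X))\le2$. With $q(a)=1-(1-s/n)^{a-1}$ and $g_i=\sum_{A\ni i}b_A\,q(|A|)$,
\[
\sum_{i\in C}\log(1+v_ie^{g_i})\le\frac{n\ell}{d+1}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:super} and \eqref{eq:GV}, the product is at most $1+G(C\setminus X)\le2$. Take logarithms and average over a uniformly random $X$. The event $i\notin X$ has probability $(d+1)/n$. Given this event, $X$ misses a set $A\ni i$ with probability
\[
\prod_{a=1}^{|A|-1}\Bigl(1-\frac s{n-a}\Bigr)\le1-q(|A|).
\]
So the conditional mean of $\log v_i(X)$ is at least $\log v_i+g_i$. Apply Jensen's inequality to the increasing convex function $z\mapsto\log(1+e^z)$.
\end{proof}

The second lemma bounds the $v_i$ from below, using the subsets of size $n-1$.

\begin{lemma}\label{l:below}
For every $i\in C$ we have $v_i\ge\EE[\ind_{i\in Y}\,s^2/(J-1)^2]$. The function $h(j)=j\log(1+s^2/(j-1)^2)$ is convex and decreasing on $[s+1,\infty)$, and
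\[
\sum_{i\in C}\log(1+v_i)\ge h(\EE J).
\]
\end{lemma}

\begin{proof}
From \eqref{eq:GV} and $\binom{j-2}{s-1}=\frac s{j-1}\binom{j-1}s$ we get
\[
v_i\,G(C\setminus\{i\})=G(C)\,\EE\Bigl[\ind_{i\in Y}\frac{s^2}{(J-1)^2}\Bigr],
\]
and $G(C\setminus\{i\})\le1<G(C)$. This is the first claim. With $z=(j-1)/s\ge1$ we have $h(j)=s\,z\log(1+z^{-2})+\log(1+z^{-2})$. The second summand is convex, and $z\log(1+z^{-2})$ has second derivative $2(z^2-1)/(z(1+z^2)^2)\ge0$. So $h$ is convex. It tends to zero at infinity and is therefore decreasing. Concavity of the logarithm and the first claim give $\sum_i\log(1+v_i)\ge\EE\,h(J)\ge h(\EE J)$.
\end{proof}

The third lemma says that $Y$ cannot be much larger than half of $C$ on average.

\begin{lemma}\label{l:half}
For every $i\in C$,
\begin{equation}\label{eq:swap}
\EE\bigl[\ind_{i\notin Y}\,v_i(Y)\bigr]=\EE\Bigl[\ind_{i\in Y}\Bigl(1-\frac s{J-1}\Bigr)^2\Bigr].
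\end{equation}
If $s\ge2$, then $\Delta=n/2+s-\EE J$ satisfies $2\Delta\ge\EE\sum_{i\notin Y}(1-v_i(Y))\ge0$.
\end{lemma}

\begin{proof}
For \eqref{eq:swap}, pair each set $Z\ni i$ with $Z\setminus\{i\}$ and use $\binom{j-2}s=(1-\frac s{j-1})\binom{j-1}s$. If $s\ge2$, then $j(1-\frac s{j-1})^2\ge j-2s$. Summing \eqref{eq:swap} over $i$ thus gives $\EE\sum_{i\notin Y}v_i(Y)\ge\EE J-2s$. Subtract this from $n-\EE J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:all}]
Put $D=d+1$ and $s_1=\sqrt{\ell D/2}$. We have to show $s<s_1+1$, so we may assume $s\ge2$. The three lemmas give $h(n/2+s)\le n\ell/D$, that is,
\begin{equation}\label{eq:star}
\frac{D(D+3s)}{2(D+s)}\,\log\Bigl(1+\frac{4s^2}{(D+3s-2)^2}\Bigr)\le\ell .
\end{equation}
The left hand side increases with the real variable $s>0$. At $s=2$ and $D=2,3,4,5$ it exceeds $0.73$, $0.76$, $0.74$, $0.70$, respectively. Hence
\begin{equation}\label{eq:smalls}
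s\le1\quad\text{if }d\le4 .
\end{equation}

Let $D\ge6$, so that $s_1>1.44$. It suffices to show that \eqref{eq:star} fails at the real value $s=s_1+1$. Put $U=sD/s_1$. Since $\log(1+z)>2z/(2+z)$ for $z>0$, and $\ell=2s_1^2/D$, it is enough to check that
\[
\Bigl(1+\frac{2s}{D+s}\Bigr)U^2\ge(D+3s-2)^2+2s^2 .
\]
We have $U=D+2s_1/\ell\ge D+s$ and $U=2s_1s/\ell\ge4s$. Moreover, $D+3s-2=U+1+(3-2/\ell)s_1\le U+s/2$. So the left hand side is at least $U^2+2sU\ge U^2+sU+4s^2$, and the right hand side is at most $U^2+sU+9s^2/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:main}(2)}
So far the numbers $g_i$ in Lemma~\ref{l:above} have been discarded. We now show that a nearly extremal critical set forces interactions of average order at least about $\rho$, and that this makes the $g_i$ large.

We keep the notation of Section~\ref{s:all}. Let $d$ be large and let $C$ be critical with $n\ge\Phi(d)$. It suffices to prove
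\begin{equation}\label{eq:goal}
n\le\Phi(d)+O(d^{-1/4}\log^4d).
\end{equation}
By Theorem~\ref{t:all}, $s=s_0+\tau$ with $|\tau|=O(\log^2d)$. Put $\eps=n^{-1/4}\log^2n$.

\begin{lemma}\label{l:I}
There is a set $I\subset C$ such that $v_i\ge(1-O(\eps))\,\ell/n$ for all $i\in I$, and
\[
\sum_Ab_A\,|A\cap I|\ge(1-O(\eps))\,n\ell\rho,\qquad
\sum_{A\cap I\ne\emptyset}b_A\le(1+O(\eps))\,n\ell .
\]
\end{lemma}

\begin{proof}
For $j\ge n/4$ we have
\begin{equation}\label{eq:h}
h(j)=\bigl(1+O(1/n)\bigr)\,s^2/j .
\end{equation}
Lemmas~\ref{l:above} and~\ref{l:below} give $h(\EE J)\le\ell+O(n^{-1/2})$. As $h(n/4)=2\ell+o(1)$, it follows that $\EE J\ge n/4$. Since $s^2=(1+O(n^{-1/2}\log^2n))\,\ell n/2$, estimate \eqref{eq:h} now yields $\Delta=O(\sqrt n\log^2n)$.

Let $\pi_i=\PP(i\in Y)$. By \eqref{eq:swap}, $1-\pi_i\ge\pi_i-2s\,\EE[\ind_{i\in Y}/(J-1)]$. The positive parts of the numbers $\pi_i-1/2$ therefore sum to at most $s\,\EE[J/(J-1)]\le2s$. The numbers themselves sum to $s-\Delta$, so their negative parts sum to at most $s+\Delta$. Hence the set
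\[
I=\{i\in C:\pi_i\ge1/2-n^{-1/4}\}
\]
has $(1-O(\eps))n$ elements.

As $V$ is decreasing, $(j+1)\sum_{|Z|=j+1}V(Z)\le(n-j)\sum_{|Z|=j}V(Z)$. For $j\ge n/2+n^{3/4}$ this gives
\[
\frac{\PP(J=j+1)}{\PP(J=j)}\le\frac{(n-j)j^2}{(j+1)(j-s)^2}\le\frac{n-j}{j-2s}\le1-2n^{-1/4}.
\]
So $\PP(J>n/2+2n^{3/4})=O(\eps)$. For $i\in I$, Lemma~\ref{l:below} now shows
\[
v_i\ge\frac{s^2\,(1/2-O(\eps))}{(n/2+2n^{3/4})^2}\ge(1-O(\eps))\frac\ell n .
\]

Let $\bar v$ be the geometric mean of the $v_i$ with $i\in I$. By Jensen's inequality and Lemma~\ref{l:above}, $|I|\log(1+\bar v)\le n\ell/(d+1)$. Thus $\bar v\le(1+O(\eps))\ell/n$. Since $\ell\rho=\log(d/\ell)$,
\[
\sum_Ab_A|A\cap I|=-|I|\log\bar v\ge(1-O(\eps))\,n\ell\rho .
\]

For the last estimate we use $G(C)>1$. It implies $\EE[1/V(Y)]\le2^nn^{2s}$, and hence $\EE[-\log V(Y)]\le n\ell+2s\log n$. For $i\in I\setminus Y$, the number $v_i(Y)$ lies in $[1/(2n),1]$. On this interval $-\log z\le2\log(2n)(1-z)$. By \eqref{eq:super} and Lemma~\ref{l:half},
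\[
\sum_{A\cap I\ne\emptyset}b_A=-\log V(I)\le\EE[-\log V(Y\cup I)]\le n\ell+2s\log n+4\Delta\log(2n).
\]
This is $(1+O(\eps))n\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}(2)]
Let $r=\lfloor\rho\rfloor$, so that $Q(\rho)=2r\rho-r(r+1)$. The function $q$ is increasing, and for all integers $a\ge1$,
\[
q(a)\ge(1-O(\eps))\,\frac sn\,\min\{a-1,2r\},\qquad a\min\{a-1,2r\}\ge2ra-r(r+1).
\]
The first inequality holds because $rs/n=O(\eps)$, and the second because $(a-r)(a-r-1)\ge0$. We apply them with $a=|A\cap I|$ and use Lemma~\ref{l:I}:
\begin{align*}
\sum_{i\in I}g_i=\sum_Ab_A|A\cap I|\,q(|A|)
&\ge(1-O(\eps))\,\frac sn\sum_{A\cap I\ne\emptyset}b_A\bigl(2r|A\cap I|-r(r+1)\bigr)\\
&\ge s\ell\,\bigl(Q(\rho)-O(\eps\log^2n)\bigr).
\end{align*}
By convexity, $\log(1+v_ie^{g_i})\ge\log(1+v_i)+g_iv_i/(1+v_i)$. We insert this into Lemma~\ref{l:above}. The first summands add up to at least $h(n/2+s)$ by Lemmas~\ref{l:below} and~\ref{l:half}. Of the second summands we keep those with $i\in I$. Together with \eqref{eq:h} and Lemma~\ref{l:I}, this gives
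\[
\frac{n\ell}{d+1}\ge\frac{s^2}{n/2+s}+\frac{\ell^2s}{n}\,Q(\rho)-O(d^{-3/4}\log^4d).
\]
Substitute $n=d+1+s$ and $s=s_0+\tau$, and divide by $\ell$. The result is
\[
1+\frac{s_0}d\ge1+\frac{2\tau}{s_0}-\frac{3s_0}d+\frac{\ell s_0}{d}\,Q(\rho)-O(d^{-3/4}\log^4d).
\]
As $s_0^2/d=\ell/2$, we obtain $\tau\le\ell-\ell^2Q(\rho)/4+O(d^{-1/4}\log^4d)$, which is \eqref{eq:goal}.
\end{proof}

\section{A probabilistic perspective on small interaction orders}\label{s:small}

Non-positive parameters have an interpretation in terms of a random covering. Fix a set $C$ of rules. Select each non-empty $A\subset C$ with $|A|\le d$ independently with probability $1-\mu_A$, and let $Z$ be the set of rules in $C$ that lie in no selected set. In the notation of Section~\ref{s:all},
\[
V(X)=\PP(X\subset Z).
\]
By \eqref{eq:GV}, the optimality conditions for $C$ and its subsets become linear inequalities in the distribution of $Z$. We combine them with Harris' inequality \cite{Harris}: under a product measure on a Boolean cube, an increasing and a decreasing event are non-positively correlated.

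\begin{thm}\label{t:small}
Let $d\le4$ and let $\beta$ be non-positive. The corner design is $D$-optimal if and only if
\[
\sum_{B\subsetneq C}\frac1{\lambda(B)}\le\frac1{\lambda(C)}\qquad\text{for all $C\subset[k]$ with $|C|=d+1$.}
\]
In particular, $c(d)=d+1$ for $d\le4$.
\end{thm}

\begin{proof}
The displayed condition is $G(C)\le1$ for $|C|=d+1$. By \eqref{eq:smalls}, it remains to exclude a critical set $C$ of size $n=d+2\le6$. Suppose that there is one, and let $z=|Z|$. By \eqref{eq:GV}, $G(C)=\EE\,\phi(z)$, where $\phi(z)=\sum_{j\ge2}\binom zj(j-1)^2$. For $z=0,\dots,6$ its values are $0,0,1,7,31,111,351$. For $z\ge3$ we can thus write
\[
\phi(z)-1=(z+\kappa_z)(2^{z-1}-2),\qquad(\kappa_3,\kappa_4,\kappa_5,\kappa_6)=\Bigl(0,\,1,\,\frac{20}7,\,\frac{17}3\Bigr).
\]
The condition $G(C\setminus\{i\})\le1$ says that $\EE[\ind_{i\in Z}(2^{z-1}-1)]\le\PP(i\in Z)$. Equivalently,
\begin{equation}\label{eq:lin}
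\EE\bigl[\ind_{i\in Z}\,\ind_{z\ge3}\,(2^{z-1}-2)\bigr]\le\PP(Z=\{i\}).
\end{equation}
Call weights $\omega_i\ge0$ admissible if $\sum_{i\in X}\omega_i\ge\kappa_{|X|}$ for all $X\subset C$ with $|X|\ge3$. For such weights, multiplying \eqref{eq:lin} by $1+\omega_i$ and summing over $i$ gives
\[
G(C)-1=\EE\bigl[\ind_{z\ge3}(\phi(z)-1)\bigr]-\PP(z\le1)\le\sum_i\omega_i\,\PP(Z=\{i\})-\PP(Z=\emptyset).
\]
The event $i\in Z$ is decreasing in the selection, and the event $Z\subset\{i\}$ is increasing. Harris' inequality yields $\PP(Z=\{i\})\le v_i\,(\PP(Z=\{i\})+\PP(Z=\emptyset))$. We therefore reach the contradiction $G(C)\le1$ once we find admissible weights with
\[
S=\sum_{i:\ \omega_i>0}\omega_i\,\frac{v_i}{1-v_i}\le1 .
\]
Number the rules so that $v_1\le\dots\le v_n$. By Lemma~\ref{l:above} and \eqref{eq:super}, $\prod_{i\ge2}(1+v_i)\le2$. In the following choices, weights that are not mentioned are zero.
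\begin{itemize}
\item For $n=3$, all weights are zero.
\item For $n=4$, let $\omega_1=1$. Then $v_1\le2^{1/3}-1<0.26$ and $S<1$.
\item For $n=5$, let $\omega_1=\omega_2=10/7$. Then $v_2\le2^{1/4}-1<0.19$ and $S<0.68$.
\item For $n=6$, let $\omega_1=\omega_2=7/3$ and $\omega_3=1$. Here $v_2\le2^{1/5}-1<0.149$ and $v_3<0.19$. If $v_2\le0.14$, then $S<0.760+0.235$. Otherwise $(1+v_3)^4\le2/1.14$, so that $v_3<0.151$ and $S<0.818+0.178$.
\end{itemize}
These weights are admissible, and $S<1$ in each case.
\end{proof}

For $d=1$ this recovers the Poisson case of \cite[Theorem~1]{GHS}. For pairwise interactions with non-positive parameters, it shows that the corner design on $k\ge3$ rules is $D$-optimal exactly when the corner design on every three of the rules is.

\begin{thebibliography}{9}

\bibitem{FGRS}
F.~Freise, U.~Gra\ss hoff, F.~R\"ottger, and R.~Schwabe, \emph{$D$-optimal designs for Poisson regression with synergetic interaction effect}, TEST \textbf{30} (2021), arXiv:2006.04656.

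\bibitem{GHS}
U.~Gra\ss hoff, H.~Holling, and R.~Schwabe, \emph{$D$-optimal design for the Rasch counts model with multiple binary predictors}, British J. Math. Statist. Psych. \textbf{73} (2020), arXiv:1810.03893.

\bibitem{Harris}
T.~E. Harris, \emph{A lower bound for the critical probability in a certain percolation process}, Proc. Cambridge Philos. Soc. \textbf{56} (1960), 13--20.

\bibitem{KOS}
T.~Kahle, K.-F. Oelbermann, and R.~Schwabe, \emph{Algebraic geometry of Poisson regression}, J. Algebraic Statistics \textbf{7} (2016), no.~1, 29--44. Statements and numbers are quoted from the October 2015 version, arXiv:1510.05261.

\bibitem{KW}
J.~Kiefer and J.~Wolfowitz, \emph{The equivalence of two extremum problems}, Canad. J. Math. \textbf{12} (1960), 363--366.

\end{thebibliography}

\end{document}
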